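\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{A Cauchy--Schwarz proof of the sparsity criterion\\ for the Forward Forward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To explain the sparse activations \citep{tosato} produced by the forward-forward algorithm \citep{hinton}, \citet{yang} gave a criterion for one gradient step to make an activation sparser. This report derives the criterion from one application of the Cauchy--Schwarz inequality, with no Taylor expansion. It also accounts for neurons that switch on or off, which the original argument omits. The main result, Theorem~\ref{thm:2}, covers the complete algorithm and needs no added hypothesis. Its single-batch case, Theorem~\ref{thm:1}, needs a positive denominator and is false without one.
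\end{abstract}

\section{Definition}

\subsection{Linear layer}
A layer of $n\ge2$ neurons with weights $\mathbf W\in\mathbb R^{n\times d}$ sends an input $\bm x_k$ to the activation $\bm h_k=\ReLU(\mathbf W\bm x_k)$, where $\ReLU(t)=\max(t,0)$ acts on each coordinate. The mask $\bm m_k\in\{0,1\}^n$ has $\bm m_k[p]=1$ exactly when $\bm h_k[p]>0$. We write $\odot$ for the coordinatewise product.

\subsection{Goodness}
A batch $\mathcal X$ of $N$ inputs, with activations $\mathcal H=\{\bm h_1,\dots,\bm h_N\}$, has goodness $G(\mathcal H)=\sum_{k}\|\bm h_k\|_2^2-\theta$, where $\theta$ is a constant.

\subsection{Sparsity}
For $\bm h\ne0$ we use the measure of \citet{hoyer},
\[
S(\bm h)=\frac{\sqrt n-\|\bm h\|_1/\|\bm h\|_2}{\sqrt n-1}.
\]

\subsection{Forward forward algorithm}
Given a positive batch $\mathcal X_+=\{\bm x_{+k}\}$ and a negative batch $\mathcal X_-=\{\bm x_{-k}\}$, each of size $N$, one step with learning rate $\eta>0$ is
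\[
\mathbf W'=\mathbf W-\eta\nabla L,\qquad L=G(\mathcal H_-)-G(\mathcal H_+).
\]
A prime always marks a value after the step. We follow one data point $\bm x_i$, from either batch, with $\bm h_i\neq0$, and put
\begin{equation}\label{eq:AB}
\begin{aligned}
A_\pm&=\sum_{k=1}^N\|\bm h_{\pm k}\odot\bm m_i\|_1\cos(\bm x_{\pm k},\bm x_i),\\
B_\pm&=\sum_{k=1}^N\|\bm h_{\pm k}\odot\bm m_i\|_2\cos(\bm h_i,\bm h_{\pm k}\odot\bm m_i)\cos(\bm x_{\pm k},\bm x_i).
\end{aligned}
\end{equation}
A term with $\bm h_{\pm k}\odot\bm m_i=0$ counts as zero. For a single batch the same sums are called $A$ and $B$.

\section{Results}

\textbf{Assumptions:} We work in the setting of \citet{yang}.
\begin{enumerate}
\item Every input has $l_2$ norm $1$.\label{as:unit}
\item Every coordinate of $\mathbf W\bm x_i$ is nonzero.\label{as:nonzero}
\item The width $n$ tends to infinity and $\eta=\mathcal O(1/n)$. The data, including $N$ and $d$, do not depend on $n$.\label{as:wide}
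\item The entries of $\mathbf W$ are independent $\mathcal N(0,2/n)$ variables, independent of the data.\label{as:gauss}
\end{enumerate}

The weights are random, so a statement about $n\to\infty$ needs a mode of convergence, which the original leaves implicit. We say that a condition \emph{forces the sparsity to increase} if both of the following are true.
\begin{itemize}
\item[(a)] \emph{Any width and any weights.} Under Assumption~\ref{as:unit}, the condition implies $S(\bm h_i')>S(\bm h_i)$ for every $\eta$ that leaves the mask $\bm m_i$ unchanged. Under Assumption~\ref{as:nonzero} this includes all sufficiently small $\eta$.
\item[(b)] \emph{The wide limit.} Under Assumptions~\ref{as:unit}--\ref{as:gauss}, with no restriction on the mask, the probability that the condition holds but $S(\bm h_i')>S(\bm h_i)$ fails tends to $0$.
\end{itemize}

\begin{theorem}[\citealp{yang}, with $B>0$ added]\label{thm:1}
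For a gradient descent step on the goodness $G(\mathcal H)$ of a single batch, the condition
\begin{equation}\label{eq:c1}
B>0\qquad\text{and}\qquad\frac{\|\bm h_i\|_1}{\|\bm h_i\|_2}<\frac AB
\end{equation}
forces the sparsity to increase.
\end{theorem}

For nonnegative inputs, such as pixel intensities, $B>0$ is automatic: no term of $B$ is negative, and the term $k=i$ equals $\|\bm h_i\|_2$. For general inputs it cannot be dropped (Section~\ref{sec:ex1}). The main theorem involves no division and keeps its original condition.

\begin{theorem}[\citealp{yang}]\label{thm:2}
For a gradient descent step on $L$, and for $\bm x_i$ in either batch, the condition
\begin{equation}\label{eq:c2}
\|\bm h_i\|_2\,(A_+-A_-)<\|\bm h_i\|_1\,(B_+-B_-)
\end{equation}
forces the sparsity to increase.
\end{theorem}

If the opposite strict inequality holds, the sparsity decreases, both for all small $\eta$ and in the sense of (b); see Section~\ref{sec:rev}.

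\section{Discussion}

The only earlier proof we know is that of \citet{yang}. Ours compares with it as follows.
\begin{itemize}
\item The original expands the $l_2$ norm in a Taylor series, estimates the remainder from the width, the learning rate and the initialization, and then discards it. But that remainder has the favourable sign, so it never needs to be estimated. The whole computation, for both theorems, reduces to the two lines \eqref{eq:l1} and \eqref{eq:l2}, and these hold for a step of any size.
\item The original asserts that no neuron switches when $n$ is large. At $\eta=1/n$ this is false with probability bounded away from zero (Section~\ref{sec:ex2}). It also drops an error term without comparing it to the gap in \eqref{eq:c2}. Section~\ref{sec:b} supplies the two missing estimates, and this is the only reason probability enters the proof. It works for every $\eta=o(n^{-1/2})$.
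\end{itemize}

The ingredients have been used elsewhere.
\begin{itemize}
\item The nonnegative vectors of at most a given sparsity form a convex cone. \citet{heiler} use this cone and its tangent planes for matrix factorization, and \citet{pastor} record the quasi-convexity of $S$. Our Cauchy--Schwarz step is the tangent-plane inequality for this cone.
\item The gradient of the $l_1/l_2$ ratio is familiar from regularization \citep{deephoyer}. With the chain rule it gives the criterion for sufficiently small $\eta$ at a fixed width. That alone does not give the full range of steps in (a), or the joint limit in (b).
\item Showing that few neurons switch because few Gaussian pre-activations lie near zero is a standard device for wide networks; see \citet{du}.
\end{itemize}

\section{Proof}

We prove Theorem~\ref{thm:2} and allow the positive batch to be empty. This covers Theorem~\ref{thm:1}: for $\mathcal X_+=\emptyset$ and $\mathcal X_-=\mathcal X$, condition \eqref{eq:c2} reads $\|\bm h_i\|_1B<\|\bm h_i\|_2A$, which follows from \eqref{eq:c1}.

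Drop the index $i$ and write $\bm z=\mathbf W\bm x$. Let $k$ run over both batches, with $s_k=1$ on positive data and $s_k=-1$ on negative data.

\subsection{Proof of Theorems \ref{thm:1} and \ref{thm:2}, part (a)}\label{sec:a}

\textbf{Weight update:}
The derivative of $\ReLU(t)^2$ is $2\ReLU(t)$, so $\nabla L=-2\sum_ks_k\bm h_k\bm x_k^T$. Hence
\[
\bm z'=\bm z+2\eta\bm v,\qquad\text{where}\quad\bm v=\sum_ks_k\cos(\bm x_k,\bm x)\,\bm h_k .
\]
Since $\bm h_k\ge0$ and $\bm h\odot\bm m=\bm h$, the definitions \eqref{eq:AB} say that
\[
\alpha:=\frac{\ip{\bm m}{\bm v}}{\|\bm h\|_1}=\frac{A_+-A_-}{\|\bm h\|_1},\qquad
\beta:=\frac{\ip{\bm h}{\bm v}}{\|\bm h\|_2^2}=\frac{B_+-B_-}{\|\bm h\|_2}.
\]
Thus condition \eqref{eq:c2} is $\alpha<\beta$.

\textbf{Change of the $l_1$ norm:}
We have $\|\bm h\|_1=\ip{\bm m}{\bm z}$, and likewise after the step, so
\begin{equation}\label{eq:l1}
\frac{\|\bm h'\|_1}{\|\bm h\|_1}=\frac{\ip{\bm m'}{\bm z'}}{\|\bm h\|_1}=1+2\eta(\alpha+\varepsilon),
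\qquad\text{where}\quad\varepsilon:=\frac{\ip{\bm m'-\bm m}{\bm z'}}{2\eta\|\bm h\|_1}.
\end{equation}

\textbf{Change of the $l_2$ norm:}
By Cauchy--Schwarz, and then because $\bm h\ge0$ and $\bm h'\ge\bm z'$ coordinatewise,
\begin{equation}\label{eq:l2}
\frac{\|\bm h'\|_2}{\|\bm h\|_2}\ge\frac{\ip{\bm h}{\bm h'}}{\|\bm h\|_2^2}\ge\frac{\ip{\bm h}{\bm z'}}{\|\bm h\|_2^2}=1+2\eta\beta .
\end{equation}

\textbf{Final step:}
If $\beta-\alpha>\varepsilon$, the step multiplies the $l_2$ norm by a strictly larger factor than the $l_1$ norm. Therefore $\bm h'\ne0$ and $S(\bm h')>S(\bm h)$. An unchanged mask gives $\varepsilon=0$, which proves (a).\hfill\textbf{[Q.E.D.]}

\subsection{Proof of Theorems \ref{thm:1} and \ref{thm:2}, part (b)}\label{sec:b}

By the final step above, it is enough to show that
\begin{equation}\label{eq:goal}
\Prob\bigl(0<|\beta-\alpha|\le\varepsilon\bigr)\to0 .
\end{equation}
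We fix the data; for random data, condition on them and use bounded convergence. Scaling $\mathbf W$ by a positive constant changes none of $\alpha,\beta,\varepsilon$, so we may take its rows to be independent standard Gaussian vectors. The excluded event $\bm h=0$ has probability $2^{-n}$. The law of large numbers gives $\|\bm h\|_1/n\to1/\sqrt{2\pi}$ and $\|\bm h\|_2^2/n\to1/2$.

\textbf{The error is small:}
If neuron $p$ has weight row $\bm w$, then $|\bm z'[p]-\bm z[p]|\le4N\eta\|\bm w\|_2$. It contributes to $\ip{\bm m'-\bm m}{\bm z'}$ only if it switches, and then it contributes $|\bm z'[p]|$. In that case $0$ lies between $\bm z[p]$ and $\bm z'[p]$, so both have absolute value at most $4N\eta\|\bm w\|_2$. The direction of $\bm w$ is uniform and independent of its length, whence
\[
0\le\E\ip{\bm m'-\bm m}{\bm z'}\le n\cdot4N\eta\;\E\|\bm w\|_2\cdot\Prob\Bigl(\frac{|\ip{\bm w}{\bm x}|}{\|\bm w\|_2}\le4N\eta\Bigr)=\mathcal O(n\eta^2).
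\]
Here we used that a band of width $\mathcal O(\eta)$ around the equator of a fixed sphere has measure $\mathcal O(\eta)$. Since $\varepsilon\ge0$ and $\sqrt n\,\eta\to0$, Markov's inequality gives $\sqrt n\,\varepsilon\to0$ in probability.

\textbf{The gap is larger:}
Put $\bm u=\bm m\odot\bm v-c\bm h$, with the constant $c$ chosen so that $\E\,\bm u[p]=0$. The pairs $(\bm h[p],\bm u[p])$ are i.i.d., with finite moments and a law that does not depend on $n$. Subtracting $c$ from both $\beta$ and $\alpha$ gives
\[
\beta-\alpha=\frac{\sum_p\bm h[p]\bm u[p]}{\|\bm h\|_2^2}-\frac{\sum_p\bm u[p]}{\|\bm h\|_1}.
\]
If $\bm u[p]=0$ almost surely, then $\beta=\alpha$ and \eqref{eq:goal} is trivial. If $\E(\bm h[p]\bm u[p])\ne0$, then $\beta-\alpha$ tends to a nonzero constant. In the remaining case both sums are centred. The central limit theorem and Slutsky's lemma then show that $\sqrt n(\beta-\alpha)$ converges in law to a normal variable of variance
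\[
\E\bigl[\bm u[p]^2\,(2\bm h[p]-\sqrt{2\pi})^2\bigr],
\]
which is positive because $2\bm h[p]\ne\sqrt{2\pi}$ almost surely. In the last two cases, therefore, $\sqrt n\,|\beta-\alpha|$ tends to infinity or to a law with no atom at $0$. Together with $\sqrt n\,\varepsilon\to0$, this proves \eqref{eq:goal}.\hfill\textbf{[Q.E.D.]}

\subsection{Proof of the reverse statement}\label{sec:rev}

The theorems do not depend on this subsection. Since $\bm z\le\bm h$, we have $\|\bm h'\|_2\le\|\bm h+2\eta\bm v\|_2$. The inequality $r\le(1+r^2)/2$ then gives
\[
\frac{\|\bm h'\|_2}{\|\bm h\|_2}\le1+2\eta(\beta+\tilde\varepsilon),\qquad\text{where}\quad\tilde\varepsilon:=\eta\,\frac{\|\bm v\|_2^2}{\|\bm h\|_2^2}.
\]
Comparing with \eqref{eq:l1}, where $\varepsilon\ge0$, we get $S(\bm h')<S(\bm h)$ whenever $\alpha-\beta>\tilde\varepsilon$. If $\alpha>\beta$, this holds for all small $\eta$. In the wide limit $\sqrt n\,\tilde\varepsilon\to0$ by the law of large numbers, so \eqref{eq:goal} also holds with $\tilde\varepsilon$ in place of $\varepsilon$. Gradient ascent replaces $\bm v$ by $-\bm v$, and so exchanges the two conclusions.\hfill\textbf{[Q.E.D.]}

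\section{Examples}

Let $\bm x,\bm y\in\mathbb R^2$ be unit vectors at angle $\varphi$, with activations $\bm h,\bm h_y$, and let $\bm m$ be the mask of $\bm x$. For Gaussian weights, the law of large numbers and integration in polar coordinates give
\[
\frac{\ip{\bm m}{\bm h_y}}{\|\bm h\|_1}\to\frac{1+\cos\varphi}2,\qquad
\frac{\ip{\bm h}{\bm h_y}}{\|\bm h\|_2^2}\to\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi}.
\]
The second limit is the arc-cosine kernel of \citet{cho}.

\subsection{Theorem \ref{thm:1}: the sign of the denominator matters}\label{sec:ex1}

Take the batch made of $\bm x_i=\bm x$ and $40$ copies of $\bm y$, with $\varphi=2\pi/3$. Then
\[
\frac A{\|\bm h\|_1}\to1-20\cdot\frac14=-4,\qquad
\frac B{\|\bm h\|_2}\to1-20\Bigl(\frac{\sqrt3}{2\pi}-\frac16\Bigr)\approx-1.18 .
\]
So $\|\bm h\|_1/\|\bm h\|_2<A/B$ with probability tending to $1$. However, $\alpha=-A/\|\bm h\|_1$ has a larger limit than $\beta=-B/\|\bm h\|_2$. By Section~\ref{sec:rev}, the sparsity \emph{decreases} with probability tending to $1$.

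\subsection{Theorem \ref{thm:2}: neurons do switch in the wide limit}\label{sec:ex2}

Take $N=1$ and $\eta=1/n$, with positive input $\bm x_i=\bm x=(1,0)$ and negative input $\bm y=(1/2,\sqrt3/2)$. Then $\bm v=\bm h-\bm h_y/2$ and $\beta-\alpha\to\frac5{24}-\frac{\sqrt3}{4\pi}>0$, so \eqref{eq:c2} holds with probability tending to $1$. A neuron whose row $(w_1,w_2)$ lies in the wedge $0<w_1<\eta w_2/4$ switches off, because
\[
\bm z'[p]\le3w_1-\tfrac{\sqrt3}2\,\eta w_2<0 .
\]
Each row lies in the wedge with probability $\arctan(\eta/4)/(2\pi)$, so the probability that some row does tends to $1-e^{-1/(8\pi)}>0$. A proof in the regime $\eta=\mathcal O(1/n)$ therefore cannot assume a fixed mask.

\end{document}
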